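\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{noitemsep}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\IP}[1]{I^{\downarrow\downarrow}_{#1}}
\newcommand{\IS}[1]{\widetilde{I}^{\downarrow\downarrow}_{#1}}
\newcommand{\NS}[1]{\widetilde{N}_{#1}}

\title{Sharp additivity thresholds and unbounded regularization for the doubly minimized R\'enyi mutual information}
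\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a R\'enyi divergence between a bipartite quantum state and all product states yields the doubly minimized R\'enyi mutual information. We determine the orders $\alpha$ at which this quantity is additive on finite-dimensional systems. The Petz version is additive if and only if $\alpha\geq 1/2$, and the sandwiched version if and only if $\alpha\geq 2/3$. The second statement refutes the conjecture of Li and Yao that sandwiched additivity extends down to $\alpha=1/2$. Below the two thresholds, no fixed block length gives the regularized value for all states. For each such order and each $m\geq 2$, a random construction yields states of arbitrarily large local dimension $d$ for which additivity holds exactly on up to $m-1$ copies, but fails on $m$ copies by at least $c\log d$, where $c>0$ depends on $\alpha$ and $m$. It follows that the regularized formula for the strong converse exponent of quantum information decoupling cannot be truncated at a state-independent block length. It also follows that, for suitable states and low rates, correlation detection is strictly harder against uncorrelated sources with block memory $m$ than against those with any shorter block memory.
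\end{abstract}

\section{Introduction}\label{sec:intro}

An asymptotic rate or error exponent is usually first expressed through an information measure evaluated on many copies of a state. Additivity of the measure is what turns such an expression into a single-letter formula. This paper settles the additivity problem for the doubly minimized R\'enyi mutual information, which governs the error exponents of correlation detection~\cite{tomamichel2018,burri_op} and the strong converse exponent of decoupling~\cite{liyao}. We first recall the situation for probability distributions.

\paragraph*{Classical setting.}
For a joint distribution $P_{XY}$ on finite alphabets, let
\begin{equation}
\IP{\alpha}(X:Y)_P\coloneqq\inf_{Q_X,R_Y}D_\alpha(P_{XY}\|Q_XR_Y).
\end{equation}
This measure determines error exponents for testing against independence~\cite{tomamichel2018}, and it is additive at every order~\cite{lapidoth2019}. The minimization need not be convex for $\alpha<\frac12$, but additivity survives the loss of convexity.

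\paragraph*{Quantum setting.}
For a bipartite state $\rho_{AB}$, the Petz divergence $D_\alpha$ and the sandwiched divergence $\widetilde D_\alpha$ give
\begin{align}
\IP{\alpha}(A:B)_\rho&\coloneqq\inf_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),&\alpha&\in[0,\infty),\label{eq:prmi}\\
\IS{\alpha}(A:B)_\rho&\coloneqq\inf_{\sigma_A,\tau_B}\widetilde D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),&\alpha&\in(0,\infty].\label{eq:srmi}
\end{align}
Following Burri, we refer to them as the doubly minimized Petz and sandwiched R\'enyi mutual information (PRMI and SRMI). Burri~\cite{burri_op} showed that the PRMIs of order $\alpha\in(\frac12,1)$ give the direct exponent of correlation detection above a critical rate $R_{1/2}$, and that the SRMIs of order $\alpha>1$ give its strong converse exponent. Those results build on the companion work~\cite{burri_prop}, which proves additivity of the PRMI for $\alpha\in[\frac12,2]$ and of the SRMI for $\alpha\in[\frac23,\infty]$. Sandwiched additivity for $\alpha\in(1,\infty)$ had been obtained in~\cite{chenggao}.

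The remaining orders also have operational content. Li and Yao~\cite{liyao} expressed the strong converse exponent of quantum information decoupling through the regularized SRMIs of order $\alpha\in[\frac12,1]$. They conjectured that the SRMI is additive for all $\alpha\geq\frac12$, which would remove the regularization. At $\alpha=\frac12$, the conjecture says that the largest fidelity of a state with a product state is multiplicative. The work~\cite{burri_prop} leaves the interval $[\frac12,\frac23)$ open.

We show that the conjecture fails throughout this interval. In fact, both lower endpoints in~\cite{burri_prop} are sharp, whereas the upper endpoint $2$ can be removed (Theorem~\ref{thm:range} and Table~\ref{tab:range}). Our main results, Theorems~\ref{thm:petz} and~\ref{thm:sand}, go further: at every order below the respective threshold, the first violation of additivity can occur at any prescribed number of copies, and its size can be proportional to the logarithm of the local dimension. The states depend on the order and on the prescribed number of copies. We derive consequences for norms of completely positive maps (Corollary~\ref{cor:cp}), correlation detection (Corollary~\ref{cor:detection}), and decoupling (Corollary~\ref{cor:decoupling}). For the SRMI of order $\alpha\in(\frac12,\frac23)$, we also obtain a single state whose regularized value is attained at no finite block length (Corollary~\ref{cor:never}).

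\begin{table}[t]
\centering
\begin{tabular}{lll}\toprule
\textbf{Divergence}&\textbf{Additive}&\textbf{Not additive}\\\midrule
Classical&$\alpha\in[0,\infty]$ \cite{lapidoth2019}&none\\\midrule
Petz&$\alpha\in[\frac12,2]$ \cite{burri_prop}&$\alpha=0$ \cite{wernerholevo,zhu}\\[2pt]
&$\alpha\in(2,\infty)$ [Theorem~\ref{thm:range}]&$\alpha\in[0,\frac12)$ [Theorem~\ref{thm:petz}]\\\midrule
Sandwiched&$\alpha\in[\frac23,\infty]$ \cite{chenggao,burri_prop}&$\alpha\in(0,\frac23)$ [Theorem~\ref{thm:sand}]\\\bottomrule
\end{tabular}
\caption{Additivity of the doubly minimized R\'enyi mutual information in finite dimensions. At each order in the last column, the first violation can occur at any prescribed number $m\geq2$ of copies.}
\label{tab:range}
\end{table}

\paragraph*{Related work.}
The PRMI of order $0$ is determined by the largest overlap of a subspace with a product vector. The antisymmetric subspace shows that this overlap is not multiplicative on two copies~\cite{wernerholevo,zhu}, and continuity extends the violation to small positive orders. More generally, the PRMI of order $\alpha<1$ is a function of a Schatten $p\to q$ norm of a completely positive map. Such norms are multiplicative for $p\geq q$~\cite{djkr}, which corresponds to $\alpha\geq\frac12$.

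The gain from entangled inputs in our construction is that of Hayden and Winter~\cite{haydenwinter}: a random subspace is paired with its complex conjugate and tested on maximally entangled vectors. See~\cite{leung} for recent two-channel violations for minimum output R\'enyi entropies of all orders. We also use Montanaro's partial transpose bound~\cite{montanaro}. The principle that independent random factors are multiplicative up to small losses appears, in free-group form, in~\cite{collinsyoun}. To these ingredients we add a cyclic arrangement that delays the violation, an interpolation argument that reaches the threshold, and a transfer from the Petz to the sandwiched divergence. The transfer uses the character sum estimate behind the inner product extractor~\cite{chor} and the fourth moment bound for sets with distinct pairwise sums~\cite{rudin}.

An unbounded number of copies is known to be needed for the coherent and the private information of channels~\cite{cubitt,elkouss}. Beigi, Rubboli, and Tomamichel~\cite{beigi} found minimized relative entropies, arising from arbitrarily varying sources, whose additivity breaks down only after arbitrarily many copies. Their sets of alternatives are convex, unlike the set of product states, and their results do not cover \eqref{eq:prmi} or \eqref{eq:srmi}.

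\paragraph*{Outline.}
Section~\ref{sec:prelim} fixes the notation~(\ref{ssec:notation}), recalls the information measures~(\ref{ssec:measures}), and rewrites them in terms of norms~(\ref{ssec:norms}). Section~\ref{sec:main} states the results for the PRMI~(\ref{ssec:petz}) and the SRMI~(\ref{ssec:sand}), followed by the classification of the additive orders~(\ref{ssec:range}). The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}\label{ssec:notation}
Hilbert spaces are finite-dimensional and logarithms are natural. We write $d_A$ for the dimension of $A$, $\mathcal L(A)$ for the operators on $A$, and $\mathcal S(A)$ for the states. Powers of a positive semidefinite operator are taken on its support, and $\|\cdot\|_p$ is the Schatten (quasi-)norm for $p\in(0,\infty]$. The complex conjugate $\overline M$, the transpose $M^T$, and the partial transpose $M^\Gamma$ on $B$ refer to fixed product bases. The projection onto $k^{-1/2}\sum_{i=1}^k\ket{i}\otimes\ket{i}$ is denoted by $\Phi_k$.

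A tensor product of bipartite operators is regarded as bipartite by grouping all $A$-factors against all $B$-factors. For $M_j\in\mathcal L(A_jB_j)$, the \emph{direct sum} $\bigoplus_jM_j$ is the operator on $(\bigoplus_jA_j)\otimes(\bigoplus_jB_j)$ that equals $M_j$ on $A_j\otimes B_j$ and vanishes on $A_i\otimes B_j$ for $i\neq j$. Tensor products distribute over such direct sums.

\subsection{Divergences and R\'enyi mutual information}\label{ssec:measures}
For states $\rho,\theta$ and $\alpha\in(0,1)\cup(1,\infty)$, the Petz divergence~\cite{petz} and the sandwiched divergence~\cite{mueller,wwy} are
\begin{equation}
D_\alpha(\rho\|\theta)\coloneqq\frac{\log\tr[\rho^\alpha\theta^{1-\alpha}]}{\alpha-1},\qquad
\widetilde D_\alpha(\rho\|\theta)\coloneqq\frac{\log\tr[(\theta^{\frac{1-\alpha}{2\alpha}}\rho\,\theta^{\frac{1-\alpha}{2\alpha}})^\alpha]}{\alpha-1}.
\end{equation}
For $\alpha>1$, both are set to $\infty$ unless $\supp\rho\subseteq\supp\theta$. The other orders in \eqref{eq:prmi} and \eqref{eq:srmi} are defined by limits. Both divergences are nondecreasing in $\alpha$, and $\widetilde D_\alpha$ satisfies the data-processing inequality for $\alpha\geq\frac12$~\cite{franklieb}.

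We abbreviate \eqref{eq:prmi} and \eqref{eq:srmi} to $\IP{\alpha}(\rho)$ and $\IS{\alpha}(\rho)$. Either of these functions $J$ satisfies $J(\rho\otimes\rho')\leq J(\rho)+J(\rho')$. We call $J$ \emph{additive} if equality holds for all bipartite states $\rho,\rho'$. Its \emph{regularization} is
\begin{equation}
\lim_{n\to\infty}\frac1nJ(\rho^{\otimes n})=\inf_{n\geq1}\frac1nJ(\rho^{\otimes n}),
\end{equation}
which we denote by $I^{\mathrm{reg}}_\alpha(\rho)$ and $\widetilde I^{\mathrm{reg}}_\alpha(\rho)$, respectively.

\subsection{Associated norms}\label{ssec:norms}
For $M\in\mathcal L(AB)$ and $s\in[\frac12,1]$, define the norm
\begin{equation}
N_s(M)\coloneqq\max\big\{|\tr[M(X\otimes Y)]|:\ \|X\|_{1/s}\leq1,\ \|Y\|_{1/s}\leq1\big\}.
\end{equation}
It is nonincreasing in $s$. For $M\geq0$, the maximum is attained at $X=\sigma^s$ and $Y=\tau^s$ with states $\sigma,\tau$ (Lemma~\ref{lem:norm}). Hence
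\begin{equation}\label{eq:petz-norm}
\IP{\alpha}(\rho)=-\frac1{1-\alpha}\log N_{1-\alpha}(\rho^\alpha)\qquad\forall\alpha\in[0,\tfrac12].
\end{equation}
For $M\geq0$, $\alpha\in(0,1)$, and $t\coloneqq\frac{1-\alpha}{\alpha}$, define
\begin{equation}
\NS{\alpha}(M)\coloneqq\max_{\sigma\in\mathcal S(A),\,\tau\in\mathcal S(B)}\big\|(\sigma\otimes\tau)^{t/2}M(\sigma\otimes\tau)^{t/2}\big\|_\alpha .
\end{equation}
This function is homogeneous of degree one in $M$, and
\begin{equation}\label{eq:sand-norm}
\IS{\alpha}(\rho)=-\frac{\alpha}{1-\alpha}\log\NS{\alpha}(\rho)\qquad\forall\alpha\in(0,1).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{The doubly minimized PRMI below order 1/2}\label{ssec:petz}

\paragraph*{Problem formulation.}
A violation on two copies would leave open whether some larger fixed block length always gives the regularized value. We therefore ask how late the first violation can occur. The next theorem shows that every number of copies is possible.

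\begin{thm}[Delayed violation for the PRMI]\label{thm:petz}
Let $\alpha\in[0,\frac12)$ and let $m\geq2$ be an integer. There exist $c=c(\alpha,m)>0$ and states $\rho\in\mathcal S(AB)$ with arbitrarily large $d_A=d_B$ such that
\begin{align}
\IP{\alpha}(\rho^{\otimes n})&=n\,\IP{\alpha}(\rho)\qquad\forall n\in\{1,\dots,m-1\},\\
\IP{\alpha}(\rho^{\otimes m})&\leq m\,\IP{\alpha}(\rho)-c\log d_A.
\end{align}
The states can be chosen proportional to projections.
\end{thm}
\begin{proof}
See Appendices~\ref{app:cycle} and~\ref{app:petz}.
\end{proof}

The proof starts from independent random positive operators $W_a$, indexed by $a\in\ZZ_m$, and forms
\[
M=\sum_{a\in\ZZ_m}W_a\otimes\overline{W}_{a+1}.
\]
In a tensor power of $M$, entangled inputs yield a gain whenever a factor $W_a$ can be matched with a factor $\overline W_a$. With $m$ copies, one can go around the cycle and match every factor. With fewer copies, every term contains some $W_a$ whose conjugate is absent, and we show that this forces a loss in $N_1$. Interpolation carries the loss to $N_s$ for all $s>\frac12$. Finally, a direct summand of intermediate value makes additivity exact below $m$ copies.

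The same construction applies to the norms $\|\Psi\|_{p\to q}\coloneqq\max_{X\neq0}\|\Psi(X)\|_q/\|X\|_p$.

\begin{cor}[Norms of completely positive maps]\label{cor:cp}
Let $1\leq p<2<q\leq\infty$ and $m\geq2$. There exist $c>0$ and nonzero completely positive maps $\Psi:\mathcal L(A)\to\mathcal L(B)$ with arbitrarily large $d_A=d_B$ such that
\begin{equation}
\|\Psi^{\otimes n}\|_{p\to q}=\|\Psi\|_{p\to q}^n\quad\text{for }1\leq n<m,\qquad
\|\Psi^{\otimes m}\|_{p\to q}\geq d_A^{\,c}\,\|\Psi\|_{p\to q}^m .
\end{equation}
\end{cor}
\begin{proof}
See Appendix~\ref{app:cors-petz}.
\end{proof}

We next consider correlation detection against uncorrelated sources that have memory within blocks of length $\ell$. Given $n$ blocks and a bound $\mu$ on the type-II error, the smallest type-I error is
\begin{equation}
\hat\alpha^{(\ell)}_{n,\rho}(\mu)\coloneqq\min_{0\leq T\leq1}\Big\{\tr[\rho^{\otimes n\ell}(1-T)]:\max_{\sigma\in\mathcal S(A^{\otimes\ell}),\,\tau\in\mathcal S(B^{\otimes\ell})}\tr[(\sigma\otimes\tau)^{\otimes n}T]\leq\mu\Big\}.
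\end{equation}
The case $\ell=1$ is the i.i.d.\ problem of~\cite{burri_op}. For $\mu=e^{-n\ell R}$ with $R>R_{1/2}$, the direct exponent per copy does not depend on $\ell$. This follows by applying \cite[Theorem~1]{burri_op} to $\rho^{\otimes\ell}$ and using additivity on $[\frac12,1]$. At low rates, every block length can matter.

\begin{cor}[Correlation detection with block memory]\label{cor:detection}
For each $m\geq2$, there exist a state $\rho$ and a nonempty open interval of rates $R>0$ such that $\hat\alpha^{(\ell)}_{n,\rho}(e^{-n\ell R})=0$ for all $\ell<m$ and all $n$, whereas
\begin{equation}
\limsup_{n\to\infty}-\frac1{nm}\log\hat\alpha^{(m)}_{n,\rho}(e^{-nmR})<\infty .
\end{equation}
\end{cor}
\begin{proof}
See Appendix~\ref{app:cors-petz}.
\end{proof}

\subsection{The doubly minimized SRMI below order 2/3}\label{ssec:sand}

\paragraph*{Problem formulation.}
We now ask the same question for the sandwiched divergence. For $m=2$ and $\alpha\in[\frac12,\frac23)$, the following theorem disproves the conjecture of Li and Yao.

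\begin{thm}[Delayed violation for the SRMI]\label{thm:sand}
Let $\alpha\in(0,\frac23)$ and let $m\geq2$ be an integer. There exist $c=c(\alpha,m)>0$ and states $\rho\in\mathcal S(AB)$ with arbitrarily large $d_A=d_B$ such that
\begin{align}
\IS{\alpha}(\rho^{\otimes n})&=n\,\IS{\alpha}(\rho)\qquad\forall n\in\{1,\dots,m-1\},\\
\IS{\alpha}(\rho^{\otimes m})&\leq m\,\IS{\alpha}(\rho)-c\log d_A.
\end{align}
\end{thm}
\begin{proof}
See Appendix~\ref{app:sand}.
\end{proof}

The difficulty is that the expression maximized in $\NS{\alpha}$ is not linear in $M$. For $M=\proj{\psi}$, however, it equals $\bra\psi\sigma^t\otimes\tau^t\ket\psi$, which is the expression maximized in $N_t$. We therefore write the operator used for the PRMI as an average of rank-one operators. Each party receives a uniformly random element of a large prime field, and the product of the two elements selects the rank-one operator. The parties can identify it jointly, but product states $\sigma\otimes\tau$ gain almost nothing from their dependence on the two elements. As a result, the SRMI behaves like the PRMI with $s=t$, and the condition $t>\frac12$ becomes $\alpha<\frac23$.

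Li and Yao~\cite{liyao} proved that the strong converse exponent of catalytic decoupling, when systems are discarded at rate $R\geq0$, equals
\begin{equation}\label{eq:liyao}
E(\rho,R)\coloneqq\sup_{\alpha\in[\frac12,1]}\frac{1-\alpha}{\alpha}\big(\widetilde I^{\mathrm{reg}}_\alpha(\rho)-2R\big).
\end{equation}
Let $E_n(\rho,R)$ be the same expression with $\frac1n\IS{\alpha}(\rho^{\otimes n})$ in place of the regularization. Their conjecture would have given $E=E_1$.

\begin{cor}[Strong converse exponent of decoupling]\label{cor:decoupling}
For each $m\geq2$ and $\Delta>0$, there exists a state $\rho$ such that
\begin{equation}
E(\rho,R)\leq E_n(\rho,R)-\Delta\qquad\forall n\in\{1,\dots,m-1\},\ R\in[0,\Delta].
\end{equation}
\end{cor}
\begin{proof}
See Appendix~\ref{app:cors-sand}.
\end{proof}

In the preceding statements, the state depends on $m$. For orders strictly between $\frac12$ and $\frac23$, one state suffices to exclude all block lengths.

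\begin{cor}[A regularization that is never attained]\label{cor:never}
For each $\alpha\in(\frac12,\frac23)$, there exists a state $\rho$ with $\widetilde I^{\mathrm{reg}}_\alpha(\rho)<\frac1n\IS{\alpha}(\rho^{\otimes n})$ for all $n\geq1$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:cors-sand}.
\end{proof}

\subsection{The range of additivity}\label{ssec:range}

After Theorems~\ref{thm:petz} and~\ref{thm:sand} and the results of~\cite{burri_prop}, only the PRMI of order $\alpha>2$ remains. We prove that it is additive by a geodesic convexity argument, which completes the classification.

\begin{thm}[Additivity thresholds]\label{thm:range}
On finite-dimensional systems, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For $\alpha\in[0,\infty)$, $\IP{\alpha}$ is additive if and only if $\alpha\geq\frac12$.
\item For $\alpha\in(0,\infty]$, $\IS{\alpha}$ is additive if and only if $\alpha\geq\frac23$.
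\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:range}.
\end{proof}

\begin{rem}[Size of the violation]
For $\alpha\leq1$, both measures lie in $[0,2\log d_A]$. The dependence on the dimension in Theorems~\ref{thm:petz} and~\ref{thm:sand} is therefore optimal up to the constant $c$, which we have not optimized. At positive orders, regularization changes the value by at most a dimension-independent factor:
\begin{align}
\tfrac{\alpha}{1-\alpha}\,\IP{1/2}(\rho)&\leq I^{\mathrm{reg}}_\alpha(\rho)\leq\IP{\alpha}(\rho)\leq\IP{1/2}(\rho)&&\forall\alpha\in(0,\tfrac12),\\
\tfrac{\alpha}{2(1-\alpha)}\,\IS{2/3}(\rho)&\leq\widetilde I^{\mathrm{reg}}_\alpha(\rho)\leq\IS{\alpha}(\rho)\leq\IS{2/3}(\rho)&&\forall\alpha\in(0,\tfrac23).
\end{align}
The lower bounds follow from additivity at the thresholds, combined with $D_\alpha(\rho\|\theta)=\frac\alpha{1-\alpha}D_{1-\alpha}(\theta\|\rho)\geq\frac\alpha{1-\alpha}D_{1/2}(\rho\|\theta)$ and with Lemma~\ref{lem:mono}, respectively. Our results do not exclude a single-letter formula of a different form for the regularizations.
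\end{rem}

\begin{rem}[Lautum information]
The doubly minimized Petz R\'enyi lautum information of order $\alpha\in(0,1)$ equals $\frac\alpha{1-\alpha}\IP{1-\alpha}$, and it is known to be additive for $\alpha\leq\frac12$ and for $\alpha=1$~\cite{tumula}. By Theorem~\ref{thm:petz}, it is not additive at any order in between.
\end{rem}

\appendix

\section{Auxiliary lemmas}\label{app:lemmas}

\subsection{Properties of the norms}

We use H\"older's inequality for Schatten (quasi-)norms with arbitrary positive exponents, and the Riesz--Thorin theorem for Schatten classes; see~\cite{pisierxu}. The next lemma collects standard facts. In particular, (a) and (f) correspond to results in~\cite{watrous}.

\begin{lem}[Properties of $N_s$]\label{lem:norm}
Let $s\in[\frac12,1]$, and let $M,M',M_j$ be bipartite operators.
\begin{enumerate}[label=(\alph*)]
\item If $M\geq0$, then $N_s(M)=\max_{\sigma,\tau}\tr[M(\sigma^s\otimes\tau^s)]$, where $\sigma,\tau$ range over states. In particular, $0\leq M\leq M'$ implies $N_s(M)\leq N_s(M')$.
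\item $N_{1/2}(M\otimes M')=N_{1/2}(M)N_{1/2}(M')$.
\item $N_1(M)\leq\|M^\Gamma\|_\infty$.
\item $N_s(M)\leq N_1(M)^{2s-1}N_{1/2}(M)^{2-2s}$.
\item $N_s(\bigoplus_jM_j)=\max_jN_s(M_j)$.
\item $N_s(\Phi_k\otimes M)=N_s(M)/k$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $Z=X\otimes Y$, the polar decomposition and the Cauchy--Schwarz inequality give $|\tr[MZ]|^2\leq\tr[M|Z|]\,\tr[M|Z^\dagger|]$. Since $|Z|=|X|\otimes|Y|$, and likewise for $Z^\dagger$, it suffices to consider $X,Y\geq0$.

(b) $N_{1/2}(M)$ is the operator norm of a bilinear form on two Hilbert--Schmidt spaces. The form of $M\otimes M'$ is the tensor product of the two forms.

(c) We have $\tr[M(X\otimes Y)]=\tr[M^\Gamma(X\otimes Y^T)]$.

(d) $N_s(M)$ is the $\frac1s\to\frac1{1-s}$ norm of the map $X\mapsto\tr_A[M(X\otimes1)]$. Interpolate between $1\to\infty$ and $2\to2$.

(e), (f) For $p=1/s\in[1,2]$, the blocks of a partitioned operator satisfy $\sum_{i,j}\|X_{ij}\|_p^2\leq\|X\|_p^2$~\cite{bhatia}. Hence $\sum_{i,j}\|X_{ij}\|_p\|Y_{ij}\|_p\leq\|X\|_p\|Y\|_p$. The upper bounds now follow from
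\begin{align*}
\tr\Big[\Big(\bigoplus_jM_j\Big)(X\otimes Y)\Big]&=\sum_j\tr[M_j(X_{jj}\otimes Y_{jj})],\\
\tr[(\Phi_k\otimes M)(X\otimes Y)]&=\frac1k\sum_{i,j}\tr[M(X_{ij}\otimes Y_{ij})].
\end{align*}
Both are attained by operators $X,Y$ with a single nonzero diagonal block.
\end{proof}

\begin{lem}[Monotonicity of $\NS{\alpha}$]\label{lem:mono}
If $M\geq0$ and $0<\alpha<\alpha'<1$, then $\NS{\alpha}(M)\leq\NS{\alpha'}(M)$.
\end{lem}
\begin{proof}
Let $t=\frac{1-\alpha}\alpha$ and $t'=\frac{1-\alpha'}{\alpha'}$, so that $\frac1{2\alpha}=\frac{t-t'}2+\frac1{2\alpha'}$. For any state $\theta$, H\"older's inequality gives
\[
\|\theta^{t/2}M^{1/2}\|_{2\alpha}\leq\|\theta^{(t-t')/2}\|_{2/(t-t')}\,\|\theta^{t'/2}M^{1/2}\|_{2\alpha'}=\|\theta^{t'/2}M^{1/2}\|_{2\alpha'}.
\]
Square this inequality and maximize over product states $\theta$.
\end{proof}

\subsection{Gaussian operators}

We need two standard estimates.
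\begin{enumerate}[label=(G\arabic*)]
\item Let $Z=\sum_j\xi_jB_j$, where the $B_j$ are fixed complex $d_1\times d_2$ matrices and the $\xi_j$ are independent standard real Gaussians or independent uniform signs. Then $\E\|Z\|_\infty\leq\sqrt{2v\log(d_1+d_2)}$, where $v=\max\{\|\E ZZ^\dagger\|_\infty,\|\E Z^\dagger Z\|_\infty\}$ \cite[Theorem~4.1.1]{tropp}.
\item Let $h$ be a $\Lambda$-Lipschitz function of independent centered real Gaussians of variance $v$. Then $\E e^{x(h-\E h)}\leq e^{x^2v\Lambda^2/2}$ for all real $x$. Consequently, any $J$ such functions satisfy $\E\max_jh_j\leq\max_j\E h_j+\Lambda\sqrt{2v\log J}$ \cite[Theorem~5.5 and Section~2.5]{blm}.
\end{enumerate}

Let $d\geq2$ and $r\geq1$. Let $g_1,\dots,g_r\in\CC^d\otimes\CC^d$ have independent, centered, circularly symmetric complex Gaussian coordinates of variance $1/d$, and set
\begin{equation}\label{eq:W}
W\coloneqq\sum_{i=1}^r\proj{g_i},\qquad V\coloneqq W-\E W=W-\frac rd\,1 .
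\end{equation}

\begin{lem}[Gaussian estimates]\label{lem:gauss}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item Both $\E\|V^\Gamma\|_\infty$ and $\E N_{1/2}(V)$ are at most $C\sqrt r\,(\log d)^{3/2}$.
\item Let $\ell,L$ be positive integers, and let $K\geq0$ be a fixed operator on $A'B'$. Suppose that $d^\ell\max\{d_{A'},d_{B'}\}\leq d^L$ and $r^\ell\rank K\leq d$. Then
\begin{equation}
\E\sqrt{N_1(W^{\otimes\ell}\otimes K)}\leq(C\ell L\log d)^{\ell/2}\sqrt{N_1(K)}.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}[Proof of (a)]
Let $G_i$ be the $d\times d$ matrix of coordinates of $g_i$, so that $\E G_iG_i^\dagger=\E G_i^\dagger G_i=1$. By (G1) and (G2), $\E\|G_i\|_\infty^4\leq C'(\log d)^2$ for an absolute constant $C'$.

The operator $\proj{g_i}^\Gamma$ is $G_i\otimes G_i^\dagger$ multiplied by the swap unitary. The matrix of the bilinear form $(X,Y)\mapsto\bra{g_i}X\otimes Y\ket{g_i}$ with respect to matrix units is $G_i\otimes\overline G_i$. Each of the two random variables is therefore of the form $\|\sum_i(Z_i-\E Z_i)\|_\infty$, with independent $d^2\times d^2$ matrices satisfying $\|Z_i\|_\infty=\|G_i\|_\infty^2$. By symmetrization and (G1) for random signs, its expectation is at most
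\[
2\sqrt{2\log(2d^2)}\;\E\Big(\sum_i\|Z_i\|_\infty^2\Big)^{1/2}\leq2\sqrt{2\log(2d^2)}\,\sqrt{rC'}\,\log d .\qedhere
\]
\end{proof}
\begin{proof}[Proof of (b)]
Write a tripartite vector as $\chi=\sum_j\ket{x_j}\otimes\ket j$, where the $x_j$ are bipartite vectors with coordinate matrices $X_j$. Define the norm
\begin{equation}
\nu(\chi)\coloneqq\max_{\|\lambda\|=1}\Big\|\sum_j\lambda_jX_j\Big\|_\infty=\sqrt{N_1\Big(\sum_j\proj{x_j}\Big)}.
\end{equation}
The two expressions agree because each is the largest overlap of $\chi$ with a product of three unit vectors. Tensor products of tripartite vectors are grouped party by party. Let $\gamma\coloneqq\sum_i\ket{g_i}\otimes\ket i$.

\emph{One factor.} Suppose that $\chi$ is fixed, that the first two parties of $\gamma\otimes\chi$ have dimension at most $d^L$, and that the third has dimension at most $d$. We claim that
\begin{equation}\label{eq:onestep}
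\E\,\nu(\gamma\otimes\chi)\leq\sqrt{CL\log d}\;\nu(\chi).
\end{equation}
For a unit vector $\lambda=(\lambda_{ij})$, let $B_i=\sum_j\lambda_{ij}X_j$ and $Z_\lambda=\sum_iG_i\otimes B_i$. Then $\nu(\gamma\otimes\chi)=\max_\lambda\|Z_\lambda\|_\infty$ and $\sum_i\|B_i\|_\infty^2\leq\nu(\chi)^2$. We have $\E Z_\lambda Z_\lambda^\dagger=1\otimes\sum_iB_iB_i^\dagger$, and similarly for $Z_\lambda^\dagger Z_\lambda$. Thus (G1) gives
\[
\E\|Z_\lambda\|_\infty\leq\sqrt{2\log(2d^L)}\,\nu(\chi).
\]
Moreover, $\|Z_\lambda\|_\infty\leq\nu(\chi)(\sum_i\|G_i\|_2^2)^{1/2}$. Hence $\|Z_\lambda\|_\infty$ is a $\nu(\chi)$-Lipschitz function of real Gaussians of variance $1/(2d)$. The unit sphere containing $\lambda$ has a $\frac12$-net with at most $5^{2d}$ points, and the maximum over the sphere is at most twice the maximum over the net. By (G2),
\[
\E\,\nu(\gamma\otimes\chi)\leq2\Big(\sqrt{2\log(2d^L)}+\sqrt{2\log5}\Big)\nu(\chi),
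\]
which proves \eqref{eq:onestep}.

\emph{Repeated factors.} We use a standard decoupling argument for Gaussian polynomials. Let $\gamma_1,\dots,\gamma_\ell$ be independent copies of $\gamma$, and realize $\gamma$ as $\ell^{-1/2}\sum_j\gamma_j$. The family $\delta_j\coloneqq\gamma_j-\ell^{-1/2}\gamma$ is independent of $\gamma$. Its law is invariant under multiplication of all $\delta_j$ by a common phase, so every nonempty tensor product of the $\delta_j$ has mean zero. Expanding the product gives
\begin{equation}
\E[\gamma_1\otimes\dots\otimes\gamma_\ell\mid\gamma]=\ell^{-\ell/2}\gamma^{\otimes\ell}.
\end{equation}
Let $\chi$ be a purification of $K$ whose third party has dimension $\rank K$. Jensen's inequality and $\ell$ conditional applications of \eqref{eq:onestep} yield
\[
\E\,\nu(\gamma^{\otimes\ell}\otimes\chi)\leq\ell^{\ell/2}\,\E\,\nu(\gamma_1\otimes\dots\otimes\gamma_\ell\otimes\chi)\leq(C\ell L\log d)^{\ell/2}\nu(\chi).\qedhere
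\]
\end{proof}

\section{Proofs for Section~\ref{ssec:petz}}

\subsection{The cyclic construction}\label{app:cycle}

Both main theorems rest on the following proposition.

\begin{prop}\label{prop:cycle}
Let $s\in(\frac12,1]$ and $m\geq2$. There exists $c_0>0$ such that, for arbitrarily large $D$, one can find a projection $P$ on $\CC^D\otimes\CC^D$ and an integer $1\leq k\leq D$ with
\begin{align}
N_s(P^{\otimes n})&\leq\tfrac12k^{-n}\qquad\forall n\in\{1,\dots,m-1\},\label{eq:few}\\
N_1(P^{\otimes m})&\geq D^{c_0}k^{-m}.\label{eq:many}
\end{align}
\end{prop}
\begin{proof}
Fix an integer $b\geq\max\{2m,\frac1{2s-1}\}$. For a large integer $r$, let $d\coloneqq r^b$ and $D\coloneqq d^2$. We write $x\lesssim y$ if $x\leq C(\log r)^Cy$ for a constant $C$ that depends only on $s$ and $m$.

For $a\in\ZZ_m$, let $W_a=\sum_i\proj{g_{a,i}}$ and $V_a$ be independent copies of \eqref{eq:W}. Define
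\begin{equation}
M\coloneqq\sum_{a\in\ZZ_m}W_a\otimes\overline W_{a+1}\in\mathcal L(\CC^D\otimes\CC^D),
\end{equation}
and let $P$ be the projection onto its support. Then $M^{\otimes n}=\sum_{w\in\ZZ_m^n}K_w$, where
\[
K_w\coloneqq\bigotimes_{j=1}^n\big(W_{w_j}\otimes\overline W_{w_j+1}\big).
\]

\emph{Step 1: choice of a realization.} Let $w$ be a word of length $1\leq n<m$. Its letters form a nonempty proper subset of $\ZZ_m$, so there is a letter $a$ of $w$ such that $a-1$ is not a letter of $w$. The factor $\overline W_a$ therefore does not occur in $K_w$. Up to the order of the factors,
\begin{equation}
K_w=W_a^{\otimes\ell}\otimes K'_w,\qquad\ell\geq1,
\end{equation}
where $K_w'$ has $2n-\ell$ factors and is independent of $W_a$. Since $r^\ell\rank K_w'\leq r^{2n}\leq d$, Lemma~\ref{lem:gauss}(b) applies conditionally on $K_w'$, with $L=2m$.

Let $H$ be the Gram matrix of the $mr$ vectors $g_{a,i}$. Every entry of $H-d\,1$ has second absolute moment $1$, so $\E\|H-d\,1\|_2^2=(mr)^2=o(d^2)$.

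The number of letters and words is bounded in terms of $m$. By Markov's inequality, Lemma~\ref{lem:gauss}, and a union bound, for all large $r$ there is a realization such that
\begin{gather}
\tfrac d2\,1\leq H\leq\tfrac{3d}2\,1,\label{eq:ev1}\\
\|V_a^\Gamma\|_\infty\lesssim\sqrt r,\qquad N_{1/2}(V_a)\lesssim\sqrt r\qquad\text{for all }a,\label{eq:ev2}\\
N_1(K_w)\lesssim N_1(K_w')\qquad\text{for all words of length }1\leq n<m.\label{eq:ev3}
\end{gather}
Fix this realization. The bounds \eqref{eq:ev2} also hold for $\overline V_a$. The operator $M$ is the sum of the rank-one operators associated with the vectors $g_{a,i}\otimes\overline g_{a+1,j}$, whose Gram matrix is a principal submatrix of $H\otimes\overline H$. Hence
\begin{equation}\label{eq:MP}
\tfrac{d^2}4\,P\leq M\leq\tfrac{9d^2}4\,P .
\end{equation}

\emph{Step 2: fewer than $m$ copies.} Let $w$ have length $1\leq n<m$. By \eqref{eq:ev2}, $\|W_a^\Gamma\|_\infty\lesssim\sqrt r$ for all $a$. The norm of the partial transpose is multiplicative, and $K_w'$ has at most $2n-1$ factors. Thus \eqref{eq:ev3} and Lemma~\ref{lem:norm}(c) give
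\begin{equation}\label{eq:loss1}
N_1(K_w)\lesssim r^{n-1/2}.
\end{equation}
Write each of the $2n$ factors of $K_w$ as $\frac rd1$ plus its centered part. This gives $K_w=\sum_SK_{w,S}$, where $S$ is the set of factors replaced by $\frac rd1$. Since $N_{1/2}(\frac rd1)=r$, Lemma~\ref{lem:norm}(b), (c) and \eqref{eq:ev2} imply
\begin{equation}\label{eq:terms}
N_1(K_{w,S})\lesss\mathrel{}\Big(\frac rd\Big)^{|S|}r^{n-|S|/2},\qquad N_{1/2}(K_{w,S})\lesssim r^{|S|}\,r^{n-|S|/2}.
\end{equation}
If $S\neq\emptyset$, then Lemma~\ref{lem:norm}(d) and $d^{2s-1}\geq r$ yield
\begin{equation}\label{eq:nonempty}
N_1(K_{w,S})\leq N_s(K_{w,S})\lesssim\Big(\frac r{d^{2s-1}}\Big)^{|S|}r^{n-|S|/2}\leq r^{n-1/2}.
\end{equation}
By \eqref{eq:loss1}, \eqref{eq:nonempty}, and the triangle inequality, also $N_1(K_{w,\emptyset})\lesssim r^{n-1/2}$. Interpolating this with the second bound in \eqref{eq:terms}, we obtain
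\begin{equation}
N_s(K_{w,\emptyset})\lesssim r^{(n-1/2)(2s-1)+n(2-2s)}=r^{n-(s-1/2)}.
\end{equation}
Now sum over $S$ and $w$, and use \eqref{eq:MP} together with Lemma~\ref{lem:norm}(a). With $\varepsilon\coloneqq(s-\frac12)/m$, the result is
\begin{equation}\label{eq:upper}
N_s(P^{\otimes n})\lesssim d^{-2n}r^{n-m\varepsilon}.
\end{equation}

\emph{Step 3: $m$ copies.} For $w=(0,1,\dots,m-1)$, we have $M^{\otimes m}\geq K_w$, and $K_w$ is a reordering of $\bigotimes_a(W_a\otimes\overline W_a)$. For each $a$, put the two $A$-systems of $W_a\otimes\overline W_a$ in the state $\Phi_d$, and do the same with the two $B$-systems. The resulting state is a product across $A^{\otimes m}:B^{\otimes m}$, and the pair with index $a$ contributes the factor $d^{-2}\tr[W_a^2]$. By \eqref{eq:ev1}, $W_a$ has $r$ eigenvalues that are at least $d/2$, so this factor is at least $r/4$. Using \eqref{eq:MP},
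\begin{equation}\label{eq:lower}
N_1(P^{\otimes m})\geq\Big(\frac4{9d^2}\Big)^m\Big(\frac r4\Big)^m=9^{-m}d^{-2m}r^m .
\end{equation}

\emph{Step 4: choice of $k$.} Let $k\coloneqq\lceil d^2r^{\varepsilon-1}\rceil\leq D$. For $1\leq n<m$, \eqref{eq:upper} gives $k^nN_s(P^{\otimes n})\lesssim r^{-\varepsilon}$, which implies \eqref{eq:few} for large $r$. By \eqref{eq:lower}, $k^mN_1(P^{\otimes m})\geq9^{-m}r^{m\varepsilon}\geq r^\varepsilon$ for large $r$. This is \eqref{eq:many} with $c_0=\varepsilon/(2b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:petz}}\label{app:petz}
\begin{proof}
Let $s\coloneqq1-\alpha$, and take $P,D,k$ from Proposition~\ref{prop:cycle}. The projection $\Pi\coloneqq\Phi_k\oplus P$ has local dimension $d_A=k+D\leq2D$. Its $n$th tensor power is a direct sum of operators of the form $\Phi_{k^{n-j}}\otimes P^{\otimes j}$. By Lemma~\ref{lem:norm}(e), (f),
\begin{equation}
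N_t(\Pi^{\otimes n})=\max_{0\leq j\leq n}k^{j-n}N_t(P^{\otimes j})\qquad\forall t\in[\tfrac12,1],
\end{equation}
where $N_t(P^{\otimes0})=1$. For all $t\in[s,1]$, we have $N_1\leq N_t\leq N_s$, and hence
\begin{equation}\label{eq:Pi}
N_t(\Pi^{\otimes n})=k^{-n}\quad\text{for }1\leq n<m,\qquad N_t(\Pi^{\otimes m})\geq D^{c_0}k^{-m}.
\end{equation}
Let $\rho\coloneqq\Pi/\tr[\Pi]$. By \eqref{eq:petz-norm},
\[
(1-\alpha)\IP{\alpha}(\rho^{\otimes n})=n\alpha\log\tr[\Pi]-\log N_s(\Pi^{\otimes n}).
\]
Since $d_A\leq D^2$, the theorem follows from \eqref{eq:Pi} with $c=c_0/2$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:cp} and~\ref{cor:detection}}\label{app:cors-petz}
\begin{proof}[Proof of Corollary~\ref{cor:cp}]
Construct $\Pi$ as above for $s\coloneqq\min\{\frac1p,1-\frac1q\}>\frac12$. The map $\Psi(X)\coloneqq\tr_A[\Pi(X^T\otimes1)]$ is completely positive. By the duality and monotonicity of Schatten norms,
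\[
N_1(\Pi^{\otimes n})\leq\|\Psi^{\otimes n}\|_{p\to q}\leq N_s(\Pi^{\otimes n}).
\]
The claim follows from \eqref{eq:Pi}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:detection}]
Construct $\Pi$ and $\rho$ as above for $s=1$. Let $\beta\coloneqq N_1(\Pi^{\otimes m})\in(k^{-m},1]$, and let $R\in(-\frac1m\log\beta,\log k)$.

For $\ell<m$, the test $T=\Pi^{\otimes n\ell}$ has type-I error zero. Its type-II error is $N_1(\Pi^{\otimes\ell})^n=k^{-n\ell}\leq e^{-n\ell R}$.

For $\ell=m$, take a unit product vector attaining $\beta$, and let $x$ be its $n$th tensor power. The unit vector $y\coloneqq\beta^{-n/2}\Pi^{\otimes nm}x$ satisfies $\proj y\leq\tr[\Pi]^{nm}\rho^{\otimes nm}$. For any feasible test $T$, the Cauchy--Schwarz inequality gives
\begin{equation}
\beta^{n/2}=\bra yT\ket x+\bra y(1-T)\ket x\leq e^{-nmR/2}+\sqrt{\tr[\Pi]^{nm}\tr[\rho^{\otimes nm}(1-T)]}.
\end{equation}
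Since $e^{-mR}<\beta$, the type-I error is at least $\frac14\beta^n\tr[\Pi]^{-nm}$ for all large $n$.
\end{proof}

\section{Proofs for Section~\ref{ssec:sand}}

\subsection{Proof of Theorem~\ref{thm:sand}}\label{app:sand}

Fix $\alpha\in(0,\frac23)$ and $m\geq2$. Set
\begin{equation}
\alpha_0\coloneqq\max\{\alpha,\tfrac12\},\qquad s\coloneqq\frac{1-\alpha_0}{\alpha_0}\in(\tfrac12,1],
\end{equation}
and take $P,D,k,c_0$ from Proposition~\ref{prop:cycle}, with $D\geq8$. We will construct an operator $\Omega\geq0$ with local dimension $D\leq d_A=d_B\leq D^{16m+2}$ such that
\begin{align}
\NS{\alpha}(\Omega^{\otimes n})&=k^{-n}\qquad\forall n\in\{1,\dots,m-1\},\label{eq:s-few}\\
\NS{\alpha}(\Omega^{\otimes m})&\geq4^{-m/\alpha}D^{c_0}k^{-m}.\label{eq:s-many}
\end{align}
For $\rho\coloneqq\Omega/\tr[\Omega]$, these relations and \eqref{eq:sand-norm} give exact additivity below $m$ copies, and
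\begin{equation}
m\,\IS{\alpha}(\rho)-\IS{\alpha}(\rho^{\otimes m})\geq\frac{\alpha c_0\log D-m\log4}{1-\alpha}.
\end{equation}
The theorem then follows by taking $D$ large.

\subsubsection{Construction}
Let $x_1,\dots,x_h$ be an orthonormal basis of the range of $P$, so $h\leq D^2$. Enlarge each copy of $\CC^D$ by a new basis vector $\ket0$, and let $x_0\coloneqq k^{-1/2}\ket0\otimes\ket0$. Then
\begin{equation}
\widehat P\coloneqq\sum_{j=0}^h\proj{x_j}=\big(k^{-1}\proj{00}\big)\oplus P .
\end{equation}
By Bertrand's postulate, there is a prime $q\in[D^{16m},2D^{16m}]$. Let $\zeta\coloneqq\exp(2\pi\mathrm i/q)$, and define
\begin{equation}
e_j\coloneqq j+(2h+1)j^2,\qquad j\in\{0,\dots,h\}.
\end{equation}
All sums $e_i+e_j$ are smaller than $q$. Division with remainder by $2h+1$ recovers $i+j$ and $i^2+j^2$ from such a sum. Hence $e_i+e_j$ modulo $q$ determines the unordered pair $\{i,j\}$.

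For $f,g\in\ZZ_q$, let $\psi_{f,g}\coloneqq\sum_{j=0}^h\zeta^{e_jfg}x_j$, and define
\begin{equation}
\Omega\coloneqq\frac1{q^2}\sum_{f,g\in\ZZ_q}\proj f\otimes\proj g\otimes\proj{\psi_{f,g}} .
\end{equation}
Here $A$ consists of the register holding $f$ and the first half of $\psi_{f,g}$, and $B$ consists of the remaining systems. The local dimension is $q(D+1)\leq D^{16m+2}$.

On $n$ copies, we use labels $f,g\in\ZZ_q^n$ and multi-indices $j\in\{0,\dots,h\}^n$. With $x_j\coloneqq x_{j_1}\otimes\dots\otimes x_{j_n}$, the corresponding vectors are
\begin{equation}\label{eq:psi}
\psi_{f,g}=\sum_j\zeta^{\sum_{l=1}^ne_{j_l}f_lg_l}\,x_j .
\end{equation}
In the rest of this proof, $\E$ is the uniform average over labels, and $\|u\|\coloneqq(\E_f|u_f|^2)^{1/2}$ for a scalar function $u$ of the labels. States that are block diagonal in the labels have the form
\begin{equation}\label{eq:blocks}
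\sigma=q^{-n}\sum_fa_f\proj f\otimes\sigma_f,\qquad\tau=q^{-n}\sum_gb_g\proj g\otimes\tau_g,
\end{equation}
where $\sigma_f,\tau_g$ are states and $a,b\geq0$ have mean one. Every block of $\Omega^{\otimes n}$ has rank one. For any order $\beta\in(0,1)$ and $t=\frac{1-\beta}\beta$, the identity $(1+t)\beta=1$ therefore gives
\begin{equation}\label{eq:blockvalue}
\big\|(\sigma\otimes\tau)^{t/2}\Omega^{\otimes n}(\sigma\otimes\tau)^{t/2}\big\|_\beta^\beta
=\E_{f,g}\Big[(a_fb_g)^{1-\beta}\bra{\psi_{f,g}}\sigma_f^t\otimes\tau_g^t\ket{\psi_{f,g}}^\beta\Big].
\end{equation}

\subsubsection{Proof of additivity below \texorpdfstring{$m$}{m} copies}
We prove \eqref{eq:s-few}.
\begin{proof}
Let $1\leq n<m$, and write $\ket{\mathbf0}\coloneqq\ket0^{\otimes n}$. Choosing $a=b=1$ and $\sigma_f=\tau_g=\proj{\mathbf0}$ in \eqref{eq:blockvalue} shows that $\NS{\alpha}(\Omega^{\otimes n})\geq k^{-n}$.

By Lemma~\ref{lem:mono}, it suffices to prove the reverse inequality at order $\alpha_0\geq\frac12$. Dephasing the label registers fixes $\Omega^{\otimes n}$ and maps product states to product states. By data processing, we may thus assume that $\sigma,\tau$ are as in \eqref{eq:blocks}. Define
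\begin{equation}
u_f\coloneqq a_f^{1-\alpha_0},\qquad v_g\coloneqq b_g^{1-\alpha_0},\qquad\omega_{f,g}\coloneqq\bra{\psi_{f,g}}\sigma_f^s\otimes\tau_g^s\ket{\psi_{f,g}} .
\end{equation}
Since $2(1-\alpha_0)\leq1$, Jensen's inequality gives $\|u\|,\|v\|\leq1$. By H\"older's inequality,
\begin{equation}
\E[u_fv_g\omega_{f,g}^{\alpha_0}]\leq\E[u_fv_g]^{1-\alpha_0}\,\E[u_fv_g\omega_{f,g}]^{\alpha_0}\leq\E[u_fv_g\omega_{f,g}]^{\alpha_0}.
\end{equation}
In view of \eqref{eq:blockvalue}, it remains to show that
\begin{equation}\label{eq:goal}
\E[u_fv_g\omega_{f,g}]\leq k^{-n}.
\end{equation}

Let $Q\coloneqq1-\proj{\mathbf0}$, and set
\begin{equation}
\delta_f\coloneqq\sqrt{\tr[Q\sigma_f]},\qquad\eta_g\coloneqq\sqrt{\tr[Q\tau_g]},\qquad y\coloneqq\|u\delta\|,\qquad z\coloneqq\|v\eta\| ,
\end{equation}
so that $y,z\in[0,1]$. Using \eqref{eq:psi}, expand
\begin{equation}\label{eq:expand}
\omega_{f,g}=\tr[\widehat P^{\otimes n}(\sigma_f^s\otimes\tau_g^s)]+\sum_{i\neq j}\zeta^{\sum_l(e_{j_l}-e_{i_l})f_lg_l}\bra{x_i}\sigma_f^s\otimes\tau_g^s\ket{x_j}.
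\end{equation}
We bound the contributions of the two parts to \eqref{eq:goal} separately.

\emph{Diagonal part.} We have $\widehat P^{\otimes n}=(k^{-n}\proj{\mathbf{00}})\oplus P'$. The operator $P'$ is supported on the range of $Q\otimes Q$, and it is a direct sum of operators $k^{\ell-n}P^{\otimes\ell}$ with $1\leq\ell\leq n$. By \eqref{eq:few} and Lemma~\ref{lem:norm}(e), $N_s(P')\leq\frac12k^{-n}$.

For any unit vector $\varphi$, Jensen's inequality gives $\bra\varphi\sigma_f^s\ket\varphi\leq\bra\varphi\sigma_f\ket\varphi^s$. Apply this to $\ket{\mathbf0}$ and to an eigenbasis of $Q\sigma_f^sQ$ in the range of $Q$. Since $s\geq\frac12$, we obtain
\begin{equation}
\bra{\mathbf0}\sigma_f^s\ket{\mathbf0}\leq\sqrt{1-\delta_f^2},\qquad\|Q\sigma_f^sQ\|_{1/s}\leq\delta_f^{2s}\leq\delta_f ,
\end{equation}
and analogous bounds for $\tau_g$. Thus
\[
\tr[\widehat P^{\otimes n}(\sigma_f^s\otimes\tau_g^s)]\leq k^{-n}\Big(\sqrt{1-\delta_f^2}\sqrt{1-\eta_g^2}+\tfrac12\delta_f\eta_g\Big).
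\]
The labels $f$ and $g$ are independent. Moreover, $\E[u_f\delta_f]\leq y$ and $\E[u_f(1-\delta_f^2)^{1/2}]\leq\sqrt{1-y^2}$, and likewise for $v$. The diagonal part therefore contributes at most
\begin{equation}\label{eq:diag}
k^{-n}\Big(\sqrt{1-y^2}\sqrt{1-z^2}+\tfrac12yz\Big).
\end{equation}

\emph{Off-diagonal part.} The $q\times q$ matrix $q^{-1}(\zeta^{\kappa fg})_{f,g}$ has operator norm $q^{-1/2}$ if $\kappa\neq0$ in $\ZZ_q$, and norm $1$ if $\kappa=0$. Taking tensor products, we see that for $i\neq j$ and all scalar functions $F,G$,
\begin{equation}\label{eq:extractor}
\Big|\E_{f,g}\Big[\zeta^{\sum_l(e_{j_l}-e_{i_l})f_lg_l}F_fG_g\Big]\Big|\leq q^{-1/2}\|F\|\,\|G\| .
\end{equation}
Fix $i\neq j$. At least one of the two multi-indices is nonzero, and by complex conjugation we may assume that it is $j$. Then $x_j$ lies in the range of $Q\otimes Q$. Expanding in the standard product bases gives
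\begin{equation}\label{eq:entries}
\bra{x_i}\sigma_f^s\otimes\tau_g^s\ket{x_j}=\sum_{\xi',\xi,\upsilon',\upsilon}\overline{x_i(\xi',\upsilon')}\,x_j(\xi,\upsilon)\,\bra{\xi'}\sigma_f^s\ket\xi\,\bra{\upsilon'}\tau_g^s\ket\upsilon ,
\end{equation}
where only terms with $\xi\neq\mathbf0$ and $\upsilon\neq\mathbf0$ occur. For these terms, $2s\geq1$ implies
\begin{equation}
|\bra{\xi'}\sigma_f^s\ket\xi|\leq\bra\xi\sigma_f^{2s}\ket\xi^{1/2}\leq\bra\xi\sigma_f\ket\xi^{1/2}\leq\delta_f ,
\end{equation}
and similarly $|\bra{\upsilon'}\tau_g^s\ket\upsilon|\leq\eta_g$.

Apply \eqref{eq:extractor} to each term of \eqref{eq:entries}, with $F_f=u_f\bra{\xi'}\sigma_f^s\ket\xi$ and $G_g=v_g\bra{\upsilon'}\tau_g^s\ket\upsilon$. These functions satisfy $\|F\|\leq y$ and $\|G\|\leq z$. The absolute values of the coordinates of any $x_j$ sum to at most $D^n$, and there are at most $(2D^2)^{2n}$ pairs $(i,j)$. In absolute value, the off-diagonal part therefore contributes at most
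\begin{equation}\label{eq:offdiag}
q^{-1/2}\,4^nD^{6n}\,yz\leq4^mD^{-2m}\,yz\leq\tfrac12k^{-n}\,yz .
\end{equation}
Here we used $q\geq D^{16m}$, $n<m$, $k\leq D$, and $D\geq8$.

The sum of \eqref{eq:diag} and \eqref{eq:offdiag} is at most $k^{-n}(\sqrt{1-y^2}\sqrt{1-z^2}+yz)$. By the Cauchy--Schwarz inequality, this is at most $k^{-n}$, which proves \eqref{eq:goal}.
\end{proof}

\subsubsection{Proof of the violation on \texorpdfstring{$m$}{m} copies}
We prove \eqref{eq:s-many}.
\begin{proof}
Choose unit vectors $\varphi,\varphi'\in(\CC^D)^{\otimes m}$ that attain $\mu\coloneqq N_1(P^{\otimes m})$. The numbers $\lambda_j\coloneqq\langle\varphi\otimes\varphi'|x_j\rangle$ satisfy $\sum_j|\lambda_j|^2=\mu$. In \eqref{eq:blockvalue}, take $a=b=1$, $\sigma_f=\proj\varphi$, and $\tau_g=\proj{\varphi'}$. This gives
\begin{equation}
\NS{\alpha}(\Omega^{\otimes m})^\alpha\geq\E_{f,g}[Z_{f,g}^\alpha],\qquad Z_{f,g}\coloneqq\Big|\sum_j\lambda_j\,\zeta^{\sum_le_{j_l}f_lg_l}\Big|^2 .
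\end{equation}
Fix a label $f$ all of whose entries are nonzero. Then $(f_lg_l)_l$ is uniform on $\ZZ_q^m$. The frequency vectors $e(j)\coloneqq(e_{j_l})_l$ are distinct, and each $\kappa\in\ZZ_q^m$ has at most $2^m$ ordered representations as $e(i)+e(j)$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}
\E_g[Z_{f,g}]=\mu,\qquad\E_g[Z_{f,g}^2]=\sum_{\kappa}\Big|\sum_{e(i)+e(j)=\kappa}\lambda_i\lambda_j\Big|^2\leq2^m\mu^2 .
\end{equation}
H\"older's inequality in the form $\E[Z]^{2-\alpha}\leq\E[Z^\alpha]\,\E[Z^2]^{1-\alpha}$ now yields $\E_g[Z_{f,g}^\alpha]\geq2^{-m}\mu^\alpha$. A fraction $(1-1/q)^m\geq2^{-m}$ of all labels $f$ have no zero entry. Hence $\NS{\alpha}(\Omega^{\otimes m})\geq4^{-m/\alpha}\mu$, and \eqref{eq:s-many} follows from \eqref{eq:many}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:decoupling} and~\ref{cor:never}}\label{app:cors-sand}
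\begin{proof}[Proof of Corollary~\ref{cor:decoupling}]
Apply Theorem~\ref{thm:sand} at order $\frac12$, with $d_A$ so large that $c\log d_A\geq3m\Delta$. By Lemma~\ref{lem:mono} and \eqref{eq:sand-norm}, $\frac{1-\alpha}\alpha\IS{\alpha}\leq\IS{1/2}$ for all $\alpha\in[\frac12,1]$. For $R\geq0$, it follows that
\[
E(\rho,R)\leq\frac1m\IS{1/2}(\rho^{\otimes m})\leq\IS{1/2}(\rho)-3\Delta .
\]
For $n<m$ and $R\leq\Delta$, choosing $\alpha=\frac12$ in the definition of $E_n$ gives $E_n(\rho,R)\geq\IS{1/2}(\rho)-2\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:never}]
Let $\beta\coloneqq\frac\alpha{2\alpha-1}$. For a direct sum of positive operators $M_j$, data processing allows us to restrict the maximization in $\NS{\alpha}$ to block diagonal states. Hence
\begin{equation}
\NS{\alpha}\Big(\bigoplus_jM_j\Big)^\alpha=\max_{a,b}\sum_j(a_jb_j)^{1-\alpha}\NS{\alpha}(M_j)^\alpha=\Big(\sum_j\NS{\alpha}(M_j)^\beta\Big)^{2\alpha-1},
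\end{equation}
where $a,b$ range over probability vectors. The last step is H\"older's inequality, with equality for $a_j=b_j\propto\NS{\alpha}(M_j)^\beta$. Thus $\NS{\alpha}^\beta$ is additive under direct sums.

Let $\rho_0$ be a state from Theorem~\ref{thm:sand} with $m=2$. Set $u_0\coloneqq1$ and $u_j\coloneqq\NS{\alpha}(\rho_0^{\otimes j})^\beta$ for $j\geq1$. Then $u_{i+j}\geq u_iu_j$ for all $i,j$, and $u_2>u_1^2$. For $\rho\coloneqq\frac12(\rho_0\oplus\proj{00})$, we have
\[
U_n\coloneqq\NS{\alpha}(\rho^{\otimes n})^\beta=2^{-n\beta}\sum_{j=0}^n\binom nju_j .
\]
By Vandermonde's identity,
\begin{equation}
U_{2n}-U_n^2=2^{-2n\beta}\sum_{i,j=0}^n\binom ni\binom nj(u_{i+j}-u_iu_j)>0 .
\end{equation}
Therefore $\widetilde I^{\mathrm{reg}}_\alpha(\rho)\leq\frac1{2n}\IS{\alpha}(\rho^{\otimes2n})<\frac1n\IS{\alpha}(\rho^{\otimes n})$ for every $n\geq1$.
\end{proof}

\section{Proof for Section~\ref{ssec:range}}\label{app:range}

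\begin{proof}[Proof of Theorem~\ref{thm:range}]
The negative statements are Theorems~\ref{thm:petz} and~\ref{thm:sand} with $m=2$. Additivity of $\IP{\alpha}$ for $\alpha\in[\frac12,2]$ and of $\IS{\alpha}$ for $\alpha\in[\frac23,\infty]$ is proved in~\cite{burri_prop}. It remains to treat $\IP{\alpha}$ for $\alpha>2$. As in~\cite{burri_prop}, we show that the optimality conditions are preserved by tensor products. To show that these conditions are sufficient, we use convexity along the usual geodesics of positive definite matrices (see, e.g.,~\cite{sra}).

\emph{Reformulation.} Let $t\coloneqq\alpha-1$ and $M\coloneqq\rho^\alpha$. For positive definite $X$ on $\supp\rho_A$ and $Y$ on $\supp\rho_B$, define
\begin{equation}
F_\rho(X,Y)\coloneqq\log\tr[M(X\otimes Y)]+t\log\tr[X^{-1/t}]+t\log\tr[Y^{-1/t}].
\end{equation}
This equals $tD_\alpha(\rho\|\sigma\otimes\tau)$ for the states $\sigma\propto X^{-1/t}$ and $\tau\propto Y^{-1/t}$. Conversely, suppose that $D_\alpha(\rho\|\sigma\otimes\tau)$ is finite, and let $X,Y$ be the compressions of $\sigma^{-t},\tau^{-t}$ to $\supp\rho_A,\supp\rho_B$. Cauchy interlacing gives $\tr[X^{-1/t}]\leq1$ and $\tr[Y^{-1/t}]\leq1$, so $F_\rho(X,Y)\leq tD_\alpha(\rho\|\sigma\otimes\tau)$. Hence $t\IP{\alpha}(\rho)=\inf F_\rho$.

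The infimum is attained. Indeed, for positive definite states on the two supports,
\[
\tr[M(\sigma^{-t}\otimes\tau^{-t})]\geq\tr[(\tr_BM)\,\sigma^{-t}].
\]
The right-hand side diverges as $\sigma$ becomes singular, because $\tr_BM$ is positive definite on $\supp\rho_A$. The same argument applies to $\tau$.

\emph{Critical points are minimizers.} Any two points of the domain are joined by a curve
\[
X_u=X^{1/2}e^{uH}X^{1/2},\qquad Y_u=Y^{1/2}e^{uH'}Y^{1/2},\qquad u\in[0,1],
\]
with self-adjoint $H,H'$. The function $u\mapsto\tr[M(X_u\otimes Y_u)]$ is a sum of real exponentials with nonnegative coefficients, so its logarithm is convex. By H\"older's inequality,
\begin{equation}
\|X_{(u+v)/2}^{-1}\|_{1/t}\leq\|X^{-1/2}e^{-uH/2}\|_{2/t}\,\|e^{-vH/2}X^{-1/2}\|_{2/t}=\|X_u^{-1}\|_{1/t}^{1/2}\,\|X_v^{-1}\|_{1/t}^{1/2}.
\end{equation}
Thus $t\log\tr[X_u^{-1/t}]=\log\|X_u^{-1}\|_{1/t}$ is convex in $u$, and likewise for $Y_u$. It follows that $F_\rho$ is convex along each of these curves. Every critical point is therefore a global minimizer.

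\emph{Tensor products.} The point $(X,Y)$ is critical if and only if
\begin{equation}
\frac{\tr_B[M(1\otimes Y)]}{\tr[M(X\otimes Y)]}=\frac{X^{-1-1/t}}{\tr[X^{-1/t}]},\qquad
\frac{\tr_A[M(X\otimes1)]}{\tr[M(X\otimes Y)]}=\frac{Y^{-1-1/t}}{\tr[Y^{-1/t}]}.
\end{equation}
Both sides of both equations factorize under tensor products. If $(X,Y)$ minimizes $F_\rho$ and $(X',Y')$ minimizes $F_{\rho'}$, then $(X\otimes X',Y\otimes Y')$ is critical for $F_{\rho\otimes\rho'}$ and hence minimizes it. Its value is $F_\rho(X,Y)+F_{\rho'}(X',Y')$, which proves additivity.
\end{proof}

\end{document}

% Typesetting correction: in the display labelled eq:terms, "\lesss\mathrel{}" should read "\lesssim".
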